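# ON THE FIXED POINT SETS OF UNIFORMLY LIPSCHITZIAN, UNIFORMLY ASYMPTOTICALLY REGULAR BREGMAN RELATIVELY NONEXPANSIVE SEMIGROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which closed convex sets are fixed point sets of uniformly Lipschitzian, uniformly asymptotically regular Bregman relatively nonexpansive semigroups. The semigroups act on the whole of a $p$-uniformly convex and uniformly smooth Banach space of dimension at least two. We prove a dichotomy. If $p=2$ and the space is 2-uniformly smooth, then every nonempty closed convex set occurs. Otherwise, the normals of the hyperplanes that occur form a meagre set. For $p>2$, the affine sets that occur in $\ell_p$ are exactly the translates of coordinate subspaces. In $L^p[0,1]$, $p>2$, no hyperplane occurs, but every line through the origin does, although only for semigroups with orbits that fail to converge in norm. Finally, we illustrate the results with explicit examples.

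**Keywords.** Bregman projection; Bregman relatively nonexpansive semigroup; Fixed point set; Uniformly Lipschitzian semigroup.

## 1. Introduction

Let $E$ be a real Banach space, and let $V=\{S(t)\}_{t\ge0}$ be a semigroup of mappings of $E$ into itself. Its fixed point set is
$$Fix(V)=\{x\in E:S(t)x=x,\ \forall\,t\ge0\}.$$
Many iterative methods accept a constraint $x\in K$ once it is written as $x\in Fix(V)$, with $V$ in a prescribed class. The scope of such a method depends on which sets $K$ can be written in this way.

In 2018, Cholamjiak and Sunthrayuth [1] studied a Halpern-type method for split feasibility problems in $p$-uniformly convex and uniformly smooth Banach spaces. Their semigroups are Bregman relatively nonexpansive, uniformly asymptotically regular (u.a.r.), and uniformly Lipschitzian. Abass, Izuchukwu and Mewomo [2] used the same class for split equality generalized equilibrium problems. We call such semigroups *admissible*; see Definition 2.1. The examples in [2] are the semigroups $x\mapsto e^{-ct}x$ on Hilbert spaces, which fix only the origin.

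Fixed point sets of relatively nonexpansive mappings are closed and convex [3]. Lipschitz conditions impose restrictions of another kind, as in the following two results.

**Theorem 1.1** (Bruck [4]). *If a real Banach space of dimension at least three admits a nonexpansive retraction onto a bounded smooth convex body, then it is a Hilbert space.*

**Theorem 1.2** (Wiśnicki [5, Corollary 4.4]). *Let $V=\{S(t)\}_{t\geq0}$ be an asymptotically regular semigroup on a nonempty, bounded, closed, and convex set $C\subset\ell_p$, $1<p<\infty$. If $\liminf_{t\to\infty}\operatorname{Lip}S(t)<2^{1/p}$, then $Fix(V)$ is a Hölder continuous retract of $C$.*

Both theorems need a small Lipschitz constant, while that of an admissible semigroup is arbitrary. In a related direction, Alber [6] and, recently, Kostecki [7] gave sufficient conditions for uniform and Lipschitz–Hölder continuity of Bregman projections.

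These works lead to the following notion, which does not seem to have been studied.

**Definition 1.1.** A set $K\subset E$ is *realizable* if $K=Fix(V)$ for some admissible semigroup $V$ on $E$.

The domain has to be prescribed, since the identity semigroup on $K$ would make the notion trivial. We ask **which closed convex sets are realizable**. We characterize the spaces in which all of them are, and show that in the remaining spaces a generic hyperplane is not (Theorem 3.1). For $p>2$, we determine the realizable affine sets of $\ell_p$ (Theorem 3.2). We then construct semigroups showing that this classification fails in $L^p[0,1]$ (Theorem 3.3). The construction also determines the realizable linear subspaces of a separable Hilbert space when $p>2$ (Corollary 3.1).

## 2. Preliminaries

Throughout, $2\le p<\infty$, $\frac1p+\frac1q=1$, and $E$ is a real $p$-uniformly convex and uniformly smooth Banach space with $\dim E\ge2$ and closed unit ball $B_E$. The exponent $p$ is part of the data. In $L^p$ and $\ell_p$ it is always the exponent of the space. Weak convergence is written $\rightharpoonup$.

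The duality mapping $J=J_E^p$ is the gradient of $\frac1p\|\cdot\|^p$. It is a bijection onto $E^*$, and both $J$ and $J^{-1}$ are uniformly continuous on bounded sets [8]. The Bregman distance is
$$\Delta_p(z,x)=\tfrac1p\|z\|^p-\langle Jx,z\rangle+\tfrac1q\|x\|^p.$$
It is a convex function of $Jx$, and it tends to infinity with $\|x\|$, uniformly for bounded $z$.

We write $\widehat{Fix}(V)$ for the set of weak limits of sequences $\{x_n\}$ such that $\|S(t)x_n-x_n\|\to0$ for every $t\geq0$.

**Definition 2.1.** A family $V=\{S(t)\}_{t\ge0}$ of self-mappings of $E$ is *admissible* if:

- (S1) $S(0)=I$, $S(t+s)=S(t)S(s)$, and every orbit $t\mapsto S(t)x$ is continuous;
- (S2) $Fix(V)=\widehat{Fix}(V)\ne\emptyset$, and $\Delta_p(z,S(t)x)\le\Delta_p(z,x)$ for $z\in Fix(V)$, $x\in E$, $t\ge0$;
- (S3) for each $s\ge0$, $\|JS(t+s)x-JS(t)x\|\to0$ as $t\to\infty$, uniformly on bounded sets;
- (S4) all the mappings $S(t)$ are Lipschitz with a common constant $L$.

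In (S2), $J$ acts on the moving point, as in the computations of [2, (3.2)], where the arguments of $\Delta_p$ are written in the opposite order. By (S2), orbits of bounded sets are bounded. Hence deleting $J$ from (S3) gives an equivalent condition.

Let $K$ be nonempty, closed, and convex. The Bregman projection $\Pi_Kx$ is the unique point of $K$ such that
$$\langle Jx-J\Pi_Kx,\,z-\Pi_Kx\rangle\le0,\quad\forall\,z\in K.\tag{2.1}$$
It satisfies $\Delta_p(z,\Pi_Kx)\le\Delta_p(z,x)$ for $z\in K$; see [1, 6].

For a closed linear subspace $M$ with annihilator $M^\perp$, put $\|\xi\|_M=\|\xi|_M\|=\operatorname{dist}(\xi,M^\perp)$. For $K=M$, condition (2.1) says that $Jx-J\Pi_Mx\in M^\perp$. Therefore
$$\|Jx\|_M=\|\Pi_Mx\|^{p-1}.\tag{2.2}$$
In particular, if $\Pi_M$ is $L$-Lipschitz and $Jx\in M^\perp$, then
$$\|Jy\|_M\le(L\|y-x\|)^{p-1},\quad\forall\,y\in E.\tag{2.3}$$

**Lemma 2.1.** [9, 10] *There is $\tau>0$ such that $\langle Jx-Jy,x-y\rangle\ge\tau\|x-y\|^p$ for all $x,y\in E$, and this inequality characterizes $p$-uniform convexity. If $p=2$, then $J$ is Lipschitz if and only if $E$ is 2-uniformly smooth.*

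**Lemma 2.2.** [11] *A 2-uniformly convex and 2-uniformly smooth Banach space is isomorphic to a Hilbert space.*

## 3. Main Results

**Lemma 3.1.** *Let $M$ be a closed linear subspace of $E$. Let $V$ be admissible with constant $L$, and let $Fix(V)$ be either a translate of $M$ or $M\cap B_E$. Assume one of the following:*

*(a) $M$ has finite codimension;*

*(b) every orbit of $V$ is relatively compact;*

*(c) $J$ is weak-to-weak sequentially continuous.*

*Then $\Pi_M$ is $L$-Lipschitz.*

*Proof.* For $s>0$, the semigroup $x\mapsto sS(t)(x/s)$ is admissible with constant $L$, has fixed point set $sFix(V)$, and inherits (b). Take $s=1/k$ for a translate of $M$, and $s=k$ for $M\cap B_E$. We obtain semigroups $S_k$, with fixed point sets $K_k$, and points $d_k\to0$ such that
$$d_k+(M\cap kB_E)\subset K_k\subset d_k+M.$$

Fix $x\in E$ and put $R=\sup_k\Delta_p(d_k,x)$. By (S2), all the points $S_k(t)x$ lie in one ball. For $m\in M\cap kB_E$, condition (S2) at $d_k+m$ gives
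$$\langle Jx-JS_k(t)x,m\rangle\le\Delta_p(d_k,x)-\Delta_p(d_k,S_k(t)x)\le R.$$
Hence
$$\|JS_k(t)x-Jx\|_M\le R/k.\tag{3.1}$$

For each $k$, let $z_k$ be any weak limit of a sequence $S_k(t_n)x$ with $t_n\to\infty$. By (S2) and (S3), $z_k\in K_k$. We claim that
$$\|Jz_k-Jx\|_M\to0\quad\text{as }k\to\infty.\tag{3.2}$$
Under (b) or (c), we have $JS_k(t_n)x\rightharpoonup Jz_k$, and (3.2) follows from (3.1).

Under (a), the points $JS_k(t_n)x$ lie within $R/k$ of a bounded subset of the finite-dimensional set $Jx+M^\perp$. After passing to a subsequence, their mutual distances are at most $3R/k$. Let $\omega$ be a modulus of continuity of $J^{-1}$ on a sufficiently large ball, independent of $k$. Weak lower semicontinuity of the norm gives $\|z_k-S_k(t_1)x\|\le\omega(3R/k)$. Now (3.1) and the uniform continuity of $J$ give (3.2).

Let $z=\Pi_Mx$. Since $z_k-d_k-z\in M$ and $Jz-Jx\in M^\perp$, Lemma 2.1 yields
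$$\tau\|z_k-z\|^p\le\|Jz_k-Jx\|_M\|z_k-d_k-z\|+\|Jz_k-Jz\|\,\|d_k\|\to0.$$
Given a second point $x'$, choose the times $t_n$ so that also $S_k(t_n)x'\rightharpoonup z_k'$. Then $\|z_k-z_k'\|\le L\|x-x'\|$. Letting $k\to\infty$ completes the proof. □

**Lemma 3.2.** *Suppose that $\Pi_{\ker a}$ is Lipschitz for a nonmeagre set of functionals $a\in E^*\setminus\{0\}$. Then $p=2$ and $J$ is Lipschitz.*

*Proof.* Write $\Pi_a=\Pi_{\ker a}$. We have $\Pi_ax=J^{-1}(Jx+\lambda a)$, where $\lambda$ is the zero of $\langle a,J^{-1}(Jx+\lambda a)\rangle$. This expression is continuous in $(a,\lambda)$ and strictly increasing in $\lambda$. Thus $\Pi_ax$ depends continuously on $a\ne0$.

It follows that the sets
$$F_L=\{a\ne0:\Pi_a\text{ is }L\text{-Lipschitz}\},\quad L=1,2,\dots,$$
are closed in $E^*\setminus\{0\}$. They are also invariant under multiplication by nonzero scalars. By hypothesis, some $F_L$ contains a ball $\{a:\|a-a_0\|\le2\delta\}$ with $\|a_0\|=1$ and $0<\delta<\frac12$.

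**Step 1: $p=2$.** Let $x,y$ be unit vectors with $Jx\in F_L$ and $\varepsilon:=(L\|x-y\|)^{p-1}<1$. By (2.3) with $M=\ker Jx$, there is $\lambda$ such that $\|Jy-\lambda Jx\|\le\varepsilon$. Since $\|x-y\|<1$, we have $\langle Jx,y\rangle>0$, so evaluation at $y$ shows that $\lambda>0$. Comparing norms gives $|1-\lambda|\le\varepsilon$. Hence
$$\|Jy-Jx\|\le2(L\|x-y\|)^{p-1}.$$
Take a short nonconstant Lipschitz arc in the unit sphere starting at $J^{-1}a_0$. If $p>2$, then $J$ is Hölder continuous with exponent greater than one along this arc, and so is constant on it. This contradicts injectivity.

**Step 2: $J$ is Lipschitz.** For $\|y\|=1$, put
$$b(x,y)=Jx-\langle Jx,y\rangle Jy.$$
Suppose that $b=b(x,y)\in F_L$. Then $y\in\ker b$ and $\Pi_bx=\langle Jx,y\rangle y$. By (2.2),
$$|\langle Jx',y\rangle|\le\|\Pi_bx'\|\le|\langle Jx,y\rangle|+L\|x-x'\|,\quad\forall\,x'\in E.\tag{3.3}$$

Fix a unit vector $x_0$. Choose the sign in $a=a_0\pm\delta Jx_0$ so that $|\langle a,x_0\rangle|\ge\delta$. Write $z=\Pi_ax_0=\|z\|y_0$, where $y_0$ is a unit vector in $\ker a$. Then $\langle Jx_0,y_0\rangle=\|z\|$, so $b(x_0,y_0)=Jx_0-Jz=\lambda a$ for some $\lambda$. Since $\|a\|\le2$,
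$$2|\lambda|\ge\|Jx_0-Jz\|\ge\tau\|x_0-z\|\ge\tau\delta/2.$$
Thus $F_L$ contains the ball of radius $\tau\delta^2/4$ about $b(x_0,y_0)$. By uniform continuity, there is $\eta\in(0,\frac12)$, independent of $x_0$, such that
$$b(x,y/\|y\|)\in F_L\quad\text{whenever }\|x-x_0\|\le\eta,\ \|y-y_0\|\le\eta.$$

For each such $y$, (3.3) shows that $|\langle J\,\cdot,y\rangle|$ is $2L$-Lipschitz on $x_0+\eta B_E$. So is $\langle J\,\cdot,y\rangle$, because it has a zero on any segment along which it changes sign. Taking $y=y_0\pm\eta w$ with $\|w\|=1$, we see that $J$ is $(2L/\eta)$-Lipschitz on $x_0+\eta B_E$. By homogeneity, this constant works near every nonzero point. Since $J$ is continuous at $0$, it works on $E$. □

**Theorem 3.1.** *Let $E$ be a $p$-uniformly convex and uniformly smooth Banach space with $\dim E\ge2$. The following are equivalent:*

*(i) every nonempty closed convex subset of $E$ is realizable;*

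*(ii) every nonempty bounded closed convex subset of $E$ is realizable;*

*(iii) the functionals $a\in E^*\setminus\{0\}$ for which some translate of $\ker a$ is realizable form a nonmeagre set;*

*(iv) $\Pi_K$ is Lipschitz for every nonempty closed convex set $K$;*

*(v) $p=2$ and $E$ is 2-uniformly smooth.*

*When these conditions hold, $E$ is isomorphic to a Hilbert space.*

*Proof.* Clearly (i) implies (ii) and (iii). Each of (ii) and (iii) gives the hypothesis of Lemma 3.2, by Lemma 3.1(a). Condition (iv) gives that hypothesis directly. Hence each of (ii), (iii) and (iv) implies (v).

Assume (v). By (2.1) and Lemma 2.1,
$$\tau\|\Pi_Kx-\Pi_Ky\|^2\le\langle J\Pi_Kx-J\Pi_Ky,\Pi_Kx-\Pi_Ky\rangle\le\langle Jx-Jy,\Pi_Kx-\Pi_Ky\rangle.$$
Since $J$ is Lipschitz, this proves (iv). To prove (i), define
$$S(t)x=J^{-1}\big(e^{-t}Jx+(1-e^{-t})J\Pi_Kx\big).\tag{3.4}$$
By (2.1), $\Pi_KS(t)x=\Pi_Kx$. This gives (S1), and the fixed point set is $K$.

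The inequality in (S2) follows from the convexity of $\Delta_p(z,x)$ in $Jx$. If $x_n\rightharpoonup x$ and $S(1)x_n-x_n\to0$, then $Jx_n-J\Pi_Kx_n\to0$. Hence $x_n-\Pi_Kx_n\to0$ and $x\in K$, which completes (S2).

Condition (S3) holds because $\Pi_K$ is bounded on bounded sets. Condition (S4) holds because $J$, $J^{-1}$ and $\Pi_K$ are Lipschitz. The last assertion is Lemma 2.2. □

**Remark 3.1.** The implication (v)⇒(iv) is the standard estimate for Bregman projections; compare [6, 7]. The new content is the necessity of (v), with no common Lipschitz constant assumed. The semigroup (3.4) satisfies (S1)–(S3) in every space under consideration, so the obstruction disappears if (S4) is dropped. Taking weak limits along a Lipschitz semigroup, as in Lemma 3.1, is a familiar device; see [5, Lemma 2.1].

We next consider $L^p(\mu)$, where $Jx=j(x)$ with $j(s)=|s|^{p-2}s$. A *band* is the subspace $L^p(\Lambda)$ of all functions that vanish outside a measurable set $\Lambda$. The bands of $\ell_p$ are its coordinate subspaces.

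**Theorem 3.2.** *Let $p>2$, let $\mu$ be σ-finite, and let $K=x_0+M$, where $M$ is a closed linear subspace of $E=L^p(\mu)$. The following are equivalent:*

*(i) $K$ is the fixed point set of an admissible semigroup with relatively compact orbits;*

*(ii) $\Pi_M$ is Lipschitz;*

*(iii) $M$ is a band.*

*If $E$ is $\ell_p$ or $\ell_p^n$, or if $M$ has finite codimension, then these conditions hold if and only if $K$ is realizable.*

*Proof.* Lemma 3.1(b) gives (i)⇒(ii).

Assume (ii), with constant $L$. Let $\xi\in M^\perp$, $x=J^{-1}\xi$ and $m\in M$. By (2.3), for $s>0$,
$$\int\frac{j(x+sm)-j(x)}{s}\,m\,d\mu\le L^{p-1}s^{p-2}\|m\|^p.$$
The integrand is nonnegative. Letting $s\to0$ and using Fatou's lemma, we get $\int|x|^{p-2}m^2d\mu=0$. Hence $\xi m=0$ almost everywhere.

By σ-finiteness, some countable union $\Lambda$ of supports of elements of $M$ contains every such support up to a null set. Thus $M\subset L^p(\Lambda)$. Every $\xi\in M^\perp$ vanishes on $\Lambda$, so the Hahn–Banach theorem gives $M=L^p(\Lambda)$.

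Assume (iii). Put $S(t)x=x$ on $\Lambda$, and $S(t)x=x_0+e^{-t}(x-x_0)$ outside $\Lambda$. This is a nonexpansive semigroup with fixed point set $K$, and it converges uniformly on bounded sets. The integrand of $\Delta_p(z,x)$ has derivative $(p-1)|x|^{p-2}(x-z)$ in $x$, so it is nonincreasing along orbits when $z\in K$. Finally, $I-S(1)$ is affine and weakly continuous, so $\widehat{Fix}(V)=K$. This proves (i).

The last assertion follows from Lemma 3.1(a) and (c). Indeed, on $\ell_p$ and $\ell_p^n$ the mapping $J$ acts coordinatewise and is therefore weakly sequentially continuous. □

The compactness assumption in Theorem 3.2(i) cannot be removed in $L^p[0,1]$. To show this, we gradually replace a function by a constant plus a Gaussian variable, and let the Gaussian part tend weakly to zero. The next lemma chooses the constant and the variance.

**Lemma 3.3.** *Let $p>2$, let $\nu$ be a probability measure, and let $\gamma$ be a standard Gaussian variable. For each $x\in L^p(\nu)$ there is a unique pair $(c,\sigma)\in\mathbb R\times[0,\infty)$ such that*
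$$\mathbb E\,j(c+\sigma\gamma)=\int j(x)\,d\nu,\qquad\mathbb E|c+\sigma\gamma|^p=\|x\|^p.\tag{3.5}$$
*The mapping $x\mapsto(c(x),\sigma(x))$ is positively homogeneous and Lipschitz.*

*Proof.* For $x=0$, the only pair is $(0,0)$. For $x\ne0$, put $\theta(x)=\|x\|^{1-p}\int j(x)\,d\nu\in[-1,1]$. Its directional derivative is
$$\theta'(x)h=(p-1)\|x\|^{1-p}\int|x|^{p-2}\Big(1-\frac{\theta(x)x}{\|x\|}\Big)h\,d\nu.\tag{3.6}$$
For $\|x\|=1$, the Cauchy–Schwarz inequality with weight $|x|^{p-2}$, followed by Hölder's inequality, gives
$$\frac{|\theta'(x)h|^2}{(p-1)^2}\le\Big(\int|x|^{p-2}d\nu-\theta(x)^2\Big)\int|x|^{p-2}h^2d\nu\le(1-\theta(x)^2)\|h\|^2.$$
Hence, for $0<\lambda<1$ and any $x\neq0$, the derivative of $\arccos(\lambda\theta)$ at $x$ has norm at most $(p-1)/\|x\|$. Integrate along segments and let $\lambda\to1$. For $\alpha=\arccos\theta$, we obtain
$$|\alpha(x)-\alpha(y)|\le2(p-1)\frac{\|x-y\|}{\|x\|}\quad\text{if }\|x-y\|\le\tfrac12\|x\|.\tag{3.7}$$

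For $\beta\in[0,\pi]$, put $x_\beta=\cos\beta+\gamma\sin\beta$, $w=|x_\beta|^{p-2}$ and $\Theta(\beta)=\theta(x_\beta)$, computed on the probability space of $\gamma$. We have $\sin\beta\,\partial_\beta x_\beta=x_\beta\cos\beta-1$ and $\theta'(x)x=0$. Thus (3.6) gives $\Theta'(\beta)=-k(\beta)\sin\beta$, where
$$k(\beta)=(p-1)\|x_\beta\|^{1-2p}\Big(\mathbb E[w]\,\mathbb E[w\gamma^2]-\mathbb E[w\gamma]^2\Big).$$

The function $k$ is continuous and strictly positive on $[0,\pi]$. Since $\Theta(0)=1$ and $\Theta(\pi)=-1$, the quantities $1\pm\Theta(\beta)$ are comparable to $1\pm\cos\beta$. Hence $\sqrt{1-\Theta(\beta)^2}$ is comparable to $\sin\beta$, and the derivative of $\arccos\Theta$ on $(0,\pi)$ lies between two positive constants. So $\arccos\Theta$ is a bi-Lipschitz bijection of $[0,\pi]$ onto itself.

It follows that (3.5) has exactly one solution, namely $c+\sigma\gamma=\|x\|x_\beta/\|x_\beta\|$ with $\Theta(\beta)=\theta(x)$. In other words, $(c,\sigma)=\|x\|G(\alpha(x))$ for a Lipschitz function $G:[0,\pi]\to\mathbb R^2$.

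If $\|x-y\|\le\frac12\|x\|$, the Lipschitz estimate follows from (3.7). Otherwise $\|x\|+\|y\|\le5\|x-y\|$, and it follows from the boundedness of $G$. □

The next lemma moves the Gaussian part. We write $|\cdot|$ and $|\cdot|_1$ for the norms of $\ell_2$ and $\ell_1$, and $\ell_2^+$ for the nonnegative cone. Squares and square roots of sequences are taken coordinatewise.

**Lemma 3.4.** *For $\sigma\ge0$ and $h\in\ell_2^+$ there are continuous curves $v(t)=v(t;\sigma,h)\in\ell_2^+$, $t\ge0$, positively homogeneous in $(\sigma,h)$, with the following properties.*

*(a) $|v(t)|=\sigma$ and $v(t+s;\sigma,h)=v(s;\sigma,h^t)$, where*
$$h^t=\Big(e^{-t}h^2+\int_0^te^{-r}v(t-r)^2\,dr\Big)^{1/2}.$$

*(b) $|v(t;\sigma,h)-v(t;\tilde\sigma,\tilde h)|\le6d$, where $d^2=(\sigma-\tilde\sigma)^2+|h-\tilde h|^2$.*

*(c) For each $s\geq0$, $|v(t+s)-v(t)|\to0$ and $\sup_nv_n(t)\to0$ as $t\to\infty$, uniformly for bounded $(\sigma,h)$.*

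*Proof.* Put $v=0$ if $\sigma=0$. For $\sigma>0$, let
$$m(t)=1+e^{-t}\Big(\frac{|h|^2}{\sigma^2}-1\Big),\qquad\kappa(t)=\frac2{1+m(t)}.$$
Then $m'=1-m$, and
$$0<\kappa\le2,\qquad\kappa-1\le e^{-t},\qquad\kappa'=\kappa(1-\kappa),\qquad(\kappa-1)^2+\kappa^2m=1.\tag{3.8}$$
Let $\Sigma$ be the right shift and $\delta_1$ the first unit vector. Solve the linear equation in $\ell_1$
$$\rho'=-\rho+b,\qquad b=(\kappa-1)^2\delta_1+\kappa^2\Sigma\rho,\qquad\rho(0)=h^2/\sigma^2.$$
Its integral form is
$$\rho(t)=e^{-t}\rho(0)+\int_0^te^{-(t-r)}b(r)\,dr.\tag{3.9}$$
Successive approximation in (3.9) shows that $\rho\ge0$. By (3.8), $\sum_n\rho_n$ and $m$ solve the same scalar linear initial value problem. Hence $|\rho|_1=m$ and $|b|_1=1$. Define
$$g=\sqrt\rho,\qquad u=\sqrt b=(|\kappa-1|,\kappa g_1,\kappa g_2,\dots),\qquad v=\sigma u.$$
Homogeneity is clear, and continuity follows from
$$|u(t)-u(t')|^2\le|b(t)-b(t')|_1.\tag{3.10}$$

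(a) We have $|u|=1$, and $h^t=\sigma g(t)$ by (3.9). The data $(\sigma,h^t)$ therefore produce $m(t+\cdot)$ and, by uniqueness, $\rho(t+\cdot)$.

(b) We may assume that $\sigma,\tilde\sigma>0$. Since $\kappa=2/(1+|g|^2)$, the distance formula for stereographic projection gives
$$|u-\tilde u|^2\le(\kappa-\tilde\kappa)^2+|\kappa g-\tilde\kappa\tilde g|^2=\kappa\tilde\kappa|g-\tilde g|^2.$$
Put
$$Y(t)=e^{-t}|g(0)-\tilde g(0)|^2+\int_0^te^{-(t-r)}|u(r)-\tilde u(r)|^2dr.$$
Apply the reverse triangle inequality in $\mathbb R\oplus L^2(0,t)$ to each coordinate of (3.9). This gives $|g-\tilde g|^2\le Y$. Consequently, $|u-\tilde u|^2\le\kappa\tilde\kappa Y$ and $Y'\le(\kappa\tilde\kappa-1)Y$.

By (3.8), the function $Z=\sqrt{\kappa\tilde\kappa}\,Y$ satisfies
$$Z'\le\tfrac12\big[\kappa(\tilde\kappa-1)+\tilde\kappa(\kappa-1)\big]Z\le2e^{-t}Z.$$
Hence $|u-\tilde u|^2\le2Z\le2e^2Z(0)$.

Let $N^2=\sigma^2+|h|^2$ and $\tilde N^2=\tilde\sigma^2+|\tilde h|^2$. The vector $\tilde\sigma h-\sigma\tilde h=(\tilde\sigma-\sigma)h+\sigma(h-\tilde h)$ has norm at most $Nd$ and, by symmetry, at most $\tilde Nd$. Thus
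$$\sigma\tilde\sigma Z(0)=\frac{2|\tilde\sigma h-\sigma\tilde h|^2}{N\tilde N}\le2d^2.$$
We conclude that
$$|v-\tilde v|^2=(\sigma-\tilde\sigma)^2+\sigma\tilde\sigma|u-\tilde u|^2\le(1+4e^2)d^2\le36d^2.$$

(c) Both quantities are at most $2\sigma$. So it suffices to consider bounded data with $\sigma$ bounded away from zero. Then $m(0)$ is bounded, so $\kappa-1=O(e^{-t})$. Uniformly in the data, we get in $\ell_1$
$$b=\Sigma\rho+O(e^{-t}),\qquad\rho'=(\Sigma-I)\rho+O(e^{-t}).$$

The contraction $P(t)=e^{t(\Sigma-I)}$ is convolution with the Poisson weights $e^{-t}t^k/k!$. These weights are unimodal, and their maximum $\pi(t)$ tends to zero. Hence
$$\|P(t)\|_{\ell_1\to\ell_\infty}\le\pi(t),\qquad\|(\Sigma-I)P(t)\|_{\ell_1\to\ell_1}\le2\pi(t).$$
Variation of constants gives $\rho(t)=P(t/2)\rho(t/2)+O(e^{-t/2})$. Thus $\sup_n\rho_n(t)$ and $|\rho'(t)|_1$ tend to zero uniformly. So do $\sup_nb_n(t)$ and $|b(t+s)-b(t)|_1$, and (3.10) completes the proof. □

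**Theorem 3.3.** *Let $E=L^p[0,1]$ with $p>2$.*

*(i) No proper closed affine subspace of finite codimension is realizable.*

*(ii) Let $M$ be the closed linear span of a nonempty, finite or countable family of disjointly supported nonzero functions. Then $M$ is realizable. In particular, every line through the origin is realizable.*

*(iii) For $M$ as in (ii), every admissible semigroup with fixed point set $M$ has an orbit that is not relatively compact, and hence does not converge in norm.*

*Proof.* A proper band of $L^p[0,1]$ has infinite codimension, and the subspace in (ii) is not a band. So (i) and (iii) follow from Theorem 3.2. We divide the proof of (ii) into four steps.

**Step 1: A semigroup that fixes the constants.** Let $(\Omega,\mathbb P)$ be $\mathbb R^{\mathbb N}$ with the standard Gaussian product measure and coordinates $\gamma_n$. For $u\in\ell_2$, put $Wu=\sum_nu_n\gamma_n$. This variable has the law of $|u|\gamma$. Let
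$$E_0=L^p\big((0,\infty)\times\Omega,\ e^{-r}dr\otimes\mathbb P\big),$$
and regard $x\in E_0$ as a function $r\mapsto x(r)\in L^p(\Omega)$. Define
$$h_n(x)=\Big(\int_0^\infty\big(\mathbb E[x(r)\gamma_n]\big)^2e^{-r}dr\Big)^{1/2}.$$
Bessel's inequality and the reverse triangle inequality give $|h(x)-h(y)|\le\|x-y\|_2\le\|x-y\|_p$. With $c$ and $\sigma$ from Lemma 3.3, set
$$(S(t)x)(r)=\begin{cases}c(x)+Wv\big(t-r;\sigma(x),h(x)\big),&r<t,\\ x(r-t),&r>t.\end{cases}\tag{3.11}$$

The law of $S(t)x$ is the mixture of the laws of $x$ and $c(x)+\sigma(x)\gamma$, with weights $e^{-t}$ and $1-e^{-t}$. By (3.5),
$$\int j(S(t)x)=\int j(x),\qquad\|S(t)x\|=\|x\|.\tag{3.12}$$
Thus $c$ and $\sigma$ are constant along orbits. Formula (3.11) also gives $h(S(t)x)=h(x)^t$, in the notation of Lemma 3.4. Part (a) of that lemma now yields $S(s)S(t)=S(t+s)$.

Each orbit has the form $(S(t)x)(r)=X(t-r)$ for a fixed function $X$, so it is continuous by continuity of translations in $L^p$. This proves (S1). Lemmas 3.3 and 3.4(b) give a constant $C$ such that
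$$\|S(t)x-S(t)y\|^p\le\big(e^{-t}+(1-e^{-t})C^p\big)\|x-y\|^p,$$
which proves (S4).

A constant function $z$ has $(c(z),\sigma(z))=(z,0)$, so it is fixed. For such $z$, (3.12) gives $\Delta_p(z,S(t)x)=\Delta_p(z,x)$.

**Step 2: Uniform asymptotic regularity.** On $\{r>t/2\}$, the functions $S(t)x$ and $S(t+s)x$ are translates of $S(t/2)x$ and $S(t/2+s)x$. By (3.12), each has norm $e^{-t/(2p)}\|x\|$ there. Hence
$$\|S(t+s)x-S(t)x\|\le\|\gamma\|_p\sup_{r\ge t/2}|v(r+s)-v(r)|+2e^{-t/(2p)}\|x\|.$$
By Lemma 3.4(c) and the positive homogeneity of $S(t)$,
$$\|S(t+s)x-S(t)x\|\le\varepsilon_s(t)\|x\|,\quad\forall\,x\in E_0,\tag{3.13}$$
where $\varepsilon_s(t)\to0$ as $t\to\infty$. This proves (S3).

**Step 3: Asymptotic fixed points.** We claim that, for each $\xi\in E_0^*$,
$$\langle\xi,S(t)x-c(x)\rangle\to0\quad\text{uniformly on bounded sets}.\tag{3.14}$$
By boundedness and density, it suffices to take $\xi=\varphi(r)\psi(\omega)$, where $\varphi$ is bounded with bounded support and $\psi\in L^2(\Omega)$. For large $t$, the expression in (3.14) equals
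$$\int\varphi(r)e^{-r}\sum_nv_n(t-r)\,\mathbb E[\psi\gamma_n]\,dr.$$
Here $(\mathbb E[\psi\gamma_n])_n\in\ell_2$, $|v|$ is bounded, and $\sup_nv_n\to0$ uniformly. This proves the claim.

Let $x_k\rightharpoonup x$ and $S(1)x_k-x_k\to0$. By (S4), $S(N)x_k-x_k\to0$ for every positive integer $N$. Pass to a subsequence along which $c(x_k)\to c_0$. Then
$$|\langle\xi,x-c_0\rangle|\le\sup_k|\langle\xi,S(N)x_k-c(x_k)\rangle|.$$
Letting $N\to\infty$ and using (3.14), we get $x=c_0$. Thus (3.11) is admissible, and its fixed points are exactly the constants.

**Step 4: The general case.** Let $M$ be spanned by disjointly supported unit vectors $f_i$, $i\geq 1$, with supports $\Lambda_i$. Let $\Lambda_0$ be the rest of $[0,1]$. Division by $f_i$ maps $L^p(\Lambda_i)$ isometrically onto $L^p(\Lambda_i,|f_i|^pdt)$. Atomless standard probability spaces are isomorphic modulo null sets. Hence there is a linear isometry of $L^p(\Lambda_i)$ onto $E_0$ that sends $f_i$ to $1$. It preserves $\Delta_p$.

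Let $S(t)$ act by the transferred semigroup (3.11) on each $L^p(\Lambda_i)$, $i\ge1$, and by $e^{-t}I$ on $L^p(\Lambda_0)$. No component increases in norm, so (S1) follows by dominated convergence. The common Lipschitz bound and estimate (3.13) pass to the $\ell_p$-sum. The distance $\Delta_p$ is additive over the components, and asymptotic fixed points can be tested componentwise. This semigroup is therefore admissible, with fixed point set $M$. □

**Remark 3.2.** Baillon [12] constructed a nonexpansive semigroup in Hilbert space with an orbit that converges weakly but not strongly. Lin [13] constructed a u.a.r. Lipschitz mapping without fixed points. The idea of moving mass slowly to ever higher coordinates goes back to such examples. The additional requirements here are that the motion be uniformly Lipschitzian on the whole space and preserve the Bregman distance to every constant.

The same construction completes the picture for linear subspaces of a separable Hilbert space, which is $p$-uniformly convex for every $p\ge2$.

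**Corollary 3.1.** *Let $E$ be a separable Hilbert space, and let $p>2$. A closed linear subspace $M$ with $\{0\}\ne M\ne E$ is realizable if and only if it has infinite codimension.*

*Proof.* Here $Jx=\|x\|^{p-2}x$. For unit vectors $x\perp M$ and $m\in M$, and for $s>0$, we have
$$\langle J(x+sm),m\rangle=s(1+s^2)^{(p-2)/2}\ge s.$$
So (2.3) fails for small $s$, and $\Pi_M$ is not Lipschitz. Lemma 3.1(a) excludes finite codimension.

If the codimension is infinite, identify the orthogonal complement of $M$ with $L^2((0,\infty),e^{-r}dr;\ell_2)$. For $y=(y_n)$ in this space, define $T(t)y$ by (3.11) with
$$c=0,\qquad W=I,\qquad\sigma=\|y\|,\qquad h_n=\|y_n\|.$$
Then $T(t)$ preserves norms. The arguments of Steps 1–3, with $L^2$ norms, show that it is a uniformly Lipschitzian u.a.r. semigroup whose only asymptotic fixed point is $0$. The semigroup $I_M\oplus T(t)$ preserves $\|x\|$ and $\langle x,z\rangle$ for $z\in M$. Hence it preserves $\Delta_p(z,x)$ and realizes $M$. □

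As an application, we consider the split equality constraint.

**Corollary 3.2.** *Let $p>2$, and let $A,B$ be bounded linear operators from $\ell_p$ into a Banach space. The set $\Gamma=\{(x,y):Ax=By\}$ is realizable in $\ell_p\oplus_p\ell_p$ if and only if $\Gamma=\ker A\times\ker B$ and both kernels are coordinate subspaces.*

*Proof.* By Theorem 3.2, $\Gamma$ is realizable exactly when it is a coordinate subspace. In that case $(x,y)\in\Gamma$ implies $(x,0),(0,y)\in\Gamma$, so $\Gamma$ has the stated form. The converse is immediate. □

## 4. Numerical Examples

We illustrate the results with examples that can be computed in closed form.

**Example 4.1.** Let $E=\ell_4^2$, and let $M$ be the diagonal. Then $\Pi_M(x_1,x_2)=(s,s)$ with $s^3=(x_1^3+x_2^3)/2$. For $x=(1,-1)$ and $y=x+(\varepsilon,\varepsilon)$,
$$\frac{\|\Pi_My-\Pi_Mx\|}{\|y-x\|}=(1+3\varepsilon^{-2})^{1/3}.$$
For $\varepsilon=10^{-1},10^{-2},10^{-3}$, this is approximately $6.70$, $31.07$ and $144.22$. The ratio is unbounded, so the constraint $x_1=x_2$ is not realizable.

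**Example 4.2.** Let $E=L^4[0,1]$, and let $M$ be the constants. Let $x$ take the values $1$ and $-1$ on sets of measure $\frac12$, and let $y=x+\varepsilon$. The difference quotient of $\Pi_M$ is the same as in Example 4.1.

By (3.14), the orbit of $y$ under the semigroup of Theorem 3.3 converges weakly to the constant $c$ determined by
$$c^3+3c\sigma^2=3\varepsilon+\varepsilon^3,\qquad c^4+6c^2\sigma^2+3\sigma^4=1+6\varepsilon^2+\varepsilon^4.$$
As $\varepsilon\to0$, we have $\sigma^2\to1/\sqrt3$ and $c/\varepsilon\to\sqrt3$. The weak limit is thus of order $\varepsilon$, whereas $\Pi_My$ is of order $\varepsilon^{1/3}$.

**Example 4.3.** Equip $\ell_2$ with the norm $(\|x\|_2^2+\|x\|_4^2)^{1/2}$, and take $p=2$. The duality mapping is $I+J^2_{\ell_4}$, which is Lipschitz and strongly monotone. By Theorem 3.1, every nonempty closed convex set is realizable, although the norm does not come from an inner product. So "isomorphic" cannot be replaced by "isometric" in that theorem, in contrast with Theorem 1.1.

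## 5. Conclusion

We studied the fixed point sets of admissible semigroups acting on the whole of a $p$-uniformly convex and uniformly smooth Banach space of dimension at least two. All nonempty closed convex sets occur exactly when $p=2$ and the space is 2-uniformly smooth. Otherwise, a generic hyperplane does not occur. For $p>2$, we classified the affine fixed point sets in $\ell_p$ and the linear ones in separable Hilbert spaces. In $L^p[0,1]$, we classified the affine fixed point sets of semigroups with relatively compact orbits, and showed that noncompact orbits produce further ones. We have not determined all the realizable subspaces of $L^p[0,1]$.
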